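\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathscr{P}_2(\RR^n)}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{The Best Reference for Linear Optimal Transport: Unbounded distortion on four measures and the exact number of references needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Optimal Transport (LOT) approximates Wasserstein distances by $L^2$ distances between optimal maps from a common reference measure. Its accuracy depends on the reference, which in practice is chosen after the data are seen. In this paper we ask what the best such choice can achieve. We show that in every dimension $n\ge2$ there are four smooth positive densities on which every reference overestimates a distance by an arbitrarily large factor. More generally, near any given templates we construct any number of pairs of measures such that each reference is accurate for at most one pair. It follows that exactly $\lfloor N/2\rfloor$ references are needed, in the worst case, to approximate all distances between $N$ measures within a constant factor, and that the best $k$ references can fail on a fraction of order $1/k$ of all pairs. For data sets of unrestricted size, we show that no reference improves on the one-third H\"older modulus of a Gaussian. We illustrate the results on nearest-neighbor classification.\\
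Keywords: Optimal transport, linear embedding, Wasserstein distance, reference measure, distortion\\
2020 Math Subject Classification: 49Q22, 30L05, 68T10
\end{abstract}

\section{Introduction}

Many learning problems take as input a collection of probability measures $\mu_1,\dots,\mu_N$ on $\RR^n$, such as images or populations of cells. Clustering, manifold learning and nearest-neighbor classification all begin with the pairwise distances between these measures. The Wasserstein distance $W_2$ is well suited to this purpose, but each of the $\binom N2$ distances requires its own transport problem.

Linear Optimal Transport (LOT) \cite{wang13} avoids this cost. One picks a reference measure $\sigma$, computes the $N$ optimal maps $T_\sigma^{\mu_i}$, and replaces $W_2$ by
\begin{equation}\label{eq:lot}
d_\sigma(\mu,\nu)=\Big(\int|T_\sigma^\mu(x)-T_\sigma^\nu(x)|^2\,d\sigma(x)\Big)^{1/2}.
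\end{equation}
This is an upper bound on $W_2(\mu,\nu)$, and it is exact when $n=1$ \cite{park18}. Moosm\"uller and Cloninger \cite{mc} proved that in every dimension it is exact on shifts and scalings of a template. On $\varepsilon$-perturbations of these they obtained, under regularity assumptions, an additive error of order $\varepsilon^{1/2}$. For such data, $N$ transport maps provably approximate the whole distance matrix.

An additive error says little about small distances, which are the ones that determine nearest neighbors. One would like a multiplicative guarantee $d_\sigma\le D\,W_2$. Such a bound holds when the Brenier potentials are uniformly smooth and strongly convex \cite{manole24}, but not for a fixed reference and arbitrary data \cite{gigli11,merigot20}. The fixed-reference problem is by now well understood. After the H\"older bounds of \cite{merigot20,delalande23}, the sharp exponent was found to be $1/3$, both for the uniform measure on a convex body \cite{openai26} and for log-concave references \cite{wang26}. Some other references behave much worse \cite{letrouit25}.

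In these lower bounds the reference comes first and the data are chosen to defeat it. Practitioners proceed in the opposite order. They adapt $\sigma$ to the data, for example by taking a barycenter, and this can reduce the error considerably \cite{huynh26}. One can also use several references \cite{khurana22}. This raises the question whether a \emph{well chosen} reference, or a few of them, always gives a multiplicative guarantee, even with a factor $D$ that depends on $N$.

The known obstructions do not answer this question. Wasserstein space embeds poorly into Hilbert space \cite{andoni18}, but every $N$-point metric space embeds with distortion $O(\log N)$ \cite{bourgain85}. Large families of measures admit no joint coupling that is nearly optimal for all pairs \cite{li19}, but gluing optimal plans along a minimum spanning tree loses at most a factor $N-1$. An obstruction for fixed $N$ must therefore use the fact that the maps in \eqref{eq:lot} are optimal. It must also apply to all references, including those with structure at arbitrarily many scales.

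\subsection{Main contributions}

Let $n\ge2$. We prove the following.
\begin{itemize}
\item Concerning the best single reference:
\begin{theorem}[Informal Statement of Theorem \ref{thm:main}]
For any $D$ and $M$ there are $M$ pairs of smooth positive densities, as close as we like to any given templates, such that each reference satisfies $d_\sigma\le D\,W_2$ on at most one pair. In particular, the best reference for four measures can have arbitrarily large distortion.
\end{theorem}
\item Concerning several references:
\begin{theorem}[Informal Statement of Theorems \ref{thm:count} and \ref{thm:fraction}]
For every $D>3$, the number of references needed in the worst case to approximate all distances between $N$ measures within a factor $D$ is exactly $\lfloor N/2\rfloor$. With $k$ references, the worst-case fraction of badly approximated pairs lies between $\frac1{8k}$ and $\frac1{k+1}$.
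\end{theorem}
\item For large data sets, no reference improves on the H\"older exponent $1/3$, even when it is chosen with knowledge of the data (Theorem \ref{thm:third}).
\item There are classification problems that the Wasserstein nearest-neighbor rule solves perfectly, while its LOT version misclassifies all test points but one, whatever the reference (Section \ref{sec:example}).
\end{itemize}

\section{Preliminaries: Optimal maps and convex potentials}

We write $\PP$ for the probability measures on $\RR^n$ with finite second moment, $\lambda$ for Lebesgue measure, $T_\sharp\sigma$ for a pushforward, and $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$. Balls $B(y,r)$ and $r$-neighborhoods are closed, and cubes are parallel to the axes. The distance $W_2(\mu,\nu)$ is the minimum of $(\mathbb E|Y-Y'|^2)^{1/2}$ over all random vectors $Y\sim\mu$, $Y'\sim\nu$.

Let $f:\RR^n\to(-\infty,\infty]$ be convex and finite at $y$, and let $b\ge0$. A vector $\xi$ is a \emph{$b$-subgradient} of $f$ at $y$ if
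\[
f(w)\ge f(y)-b+\ip{\xi}{w-y}\qquad\text{for all }w\in\RR^n .
\]
The $0$-subgradients form the subdifferential $\partial f(y)$.

\begin{theorem}[{\cite{brenier91}, see \cite[Theorem 2.12]{villani03}}]\label{thm:brenier}
Let $\sigma,\mu\in\PP$ with $\sigma\ll\lambda$. The optimal coupling of $\sigma$ and $\mu$ is unique and is induced by a map $T_\sigma^\mu$. This map is the $\sigma$-a.e.\ unique gradient of a lower semicontinuous convex function that pushes $\sigma$ to $\mu$. If also $\mu\ll\lambda$, then $T_\mu^\sigma\circ T_\sigma^\mu=\id$ holds $\sigma$-a.e.
\end{theorem}

\section{Linear Optimal Transport and its orbits}\label{sec:lot}

\begin{definition}
A \emph{reference} is a measure $\sigma\in\PP$ with $\sigma\ll\lambda$. It is \emph{$D$-accurate} for the pair $(\mu,\nu)$ if $d_\sigma(\mu,\nu)\le D\,W_2(\mu,\nu)$.
\end{definition}

We impose nothing else on references. We first collect some standard properties; compare \cite{mc,aldroubi20}. Let $S_a(x)=x+a$.

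\begin{lemma}\label{lem:basic}
Let $\sigma$ be a reference and $\mu,\nu\in\PP$.
\begin{enumerate}
\item $W_2(\mu,\nu)\le d_\sigma(\mu,\nu)\le W_2(\mu,\sigma)+W_2(\sigma,\nu)$.
\item $T_\sigma^{{S_a}_\sharp\mu}=T_\sigma^\mu+a$.
\item Suppose $\mu\ll\lambda$ and put $\Phi=T_\sigma^\nu\circ T_\mu^\sigma$. Then $\Phi_\sharp\mu=\nu$ and $d_\sigma(\mu,\nu)=\|\Phi-\id\|_\mu$. There are convex functions $\psi,\tilde\psi$ with $x\in\partial\psi(T_\sigma^\mu(x))$ for $\sigma$-a.e.\ $x$, and
\begin{equation}\label{eq:shared}
T_\mu^\sigma(y)\in\partial\psi(y)\cap\partial\tilde\psi(\Phi(y))\qquad\text{for $\mu$-a.e.\ }y.
\end{equation}
\end{enumerate}
\end{lemma}

Our approach is to iterate the map $\Phi$. When $\mu$ and $\nu$ differ only by a source and a sink, the orbits of $\Phi$ run from one to the other. The argument is the usual tower construction from recurrence theory.

\begin{lemma}[Orbits from source to sink]\label{lem:orbit}
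Let $\mu=\omega+m\pi_0$ and $\nu=\omega+m\pi_1$ be probability measures, where $m>0$, $\omega\ge0$, and $\pi_0,\pi_1$ are probability measures. Let $A$ be a Borel set with $\pi_0(A)=0$ and $\pi_1(A)=1$, and let $\Phi$ be a Borel map with $\Phi_\sharp\mu=\nu$. Then $t(z)=\inf\{j\ge0:\Phi^j(z)\in A\}$ is finite for $\pi_0$-a.e.\ $z$, and for every Borel function $g\ge0$,
\[
\int\sum_{0\le j<t(z)}g(\Phi^j(z))\,d\pi_0(z)\le\frac1m\int g\,d\mu .
\]
\end{lemma}

By \eqref{eq:shared}, consecutive points of an orbit share a subgradient. This limits the convexity of $\psi$ along any part of the orbit that returns close to its starting point.

\begin{lemma}[Loop inequality]\label{lem:loop}
Let $\psi,\tilde\psi$ be convex, and let $x_j\in\partial\psi(z_j)\cap\partial\tilde\psi(z_{j+1})$ for $0\le j<t$. For $j<t-1$ put
\begin{equation}\label{eq:bregman}
b_j=\psi(z_{j+1})-\psi(z_j)-\ip{x_j}{z_{j+1}-z_j}\ge0 .
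\end{equation}
Then, for $1\le j_1<j_2<t$,
\[
\sum_{j=j_1}^{j_2-1}b_j\le\ip{x_{j_2}-x_{j_1-1}}{z_{j_2}-z_{j_1}} .
\]
\end{lemma}

The three lemmas are proved in Section \ref{app:lot}.

\section{Geometry of the best LOT embedding}\label{sec:results}

Throughout the rest of the paper, $n\ge2$ and
\[
\alpha=1-\frac1{2n+4}.
\]
Thus $\alpha=7/8$ in the plane. We call a probability measure \emph{regular} on a ball $\Omega$ if it is supported on $\Omega$ and has a positive $C^\infty$ density there. Such measures satisfy the hypotheses of Caffarelli's regularity theorem used in \cite{mc}.

\subsection{Pairs with no common reference}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $\rho_1,\dots,\rho_M\in\PP$ be templates, not necessarily distinct, and let $\varepsilon>0$. There are a ball $\Omega$ and a constant $c>0$ with the following property. For all sufficiently small $\delta>0$ there are measures $\mu_1,\nu_1,\dots,\mu_M,\nu_M$, regular on $\Omega$, such that
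\begin{enumerate}
\item $W_2(\mu_k,\rho_k)\le\varepsilon$, $W_2(\nu_k,\rho_k)\le\varepsilon$ and $0<W_2(\mu_k,\nu_k)\le\delta$ for every $k$;
\item for every reference $\sigma$, there is at most one $k$ with $d_\sigma(\mu_k,\nu_k)\le c\,\delta^\alpha$.
\end{enumerate}
In particular, given $D$, each reference is $D$-accurate for at most one of these pairs once $\delta$ is small enough.
\end{theorem}

\begin{proof}
The result follows from Theorem \ref{thm:rigid} and Lemma \ref{lem:coprime} below. Details are in Section \ref{app:rest}.
\end{proof}

One exceptional pair has to be allowed, because $\sigma=\mu_k$ and $\sigma=\nu_k$ are exact for the $k$th pair. This also shows that the $2M$ measures are distinct for small $\delta$.

\begin{corollary}\label{cor:four}
For $M=2$, any references $\sigma_1,\sigma_2,\dots$ and any weights $w_s\ge0$ with sum $1$ satisfy
\[
\max_{k=1,2}\Big(\sum_sw_s\,d_{\sigma_s}(\mu_k,\nu_k)^2\Big)^{1/2}\ge\frac c{\sqrt2}\,\delta^\alpha .
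\]
Thus concatenating LOT embeddings does not give bounded distortion on four measures either.
\end{corollary}

\begin{proof}
For each $s$, the two squared distances add up to at least $c^2\delta^{2\alpha}$.
\end{proof}

The mechanism behind Theorem \ref{thm:main} is that accuracy on a single pair can dictate the global shape of the reference.

\begin{definition}
A reference $\sigma$ is \emph{$(K,\kappa)$-clustered} if there are points $\xi_1,\dots,\xi_K$ with $G=\max_{i,j}|\xi_i-\xi_j|>0$, and disjoint Borel sets $V_i\subset B(\xi_i,\kappa G)$ with $\sigma(V_i)\ge(1-\kappa)/K$.
\end{definition}

\begin{theorem}\label{thm:rigid}
Let $P\ge1$, and let $p_1,\dots,p_K\in[-P,P]^n$ be distinct points that affinely span $\RR^n$. Let $\rho$ be the uniform measure on these points, and let $\kappa\in(0,1)$. There are a ball $\Omega$, depending only on $n$ and $P$, and a constant $c>0$ with the following property. For all sufficiently small $\delta>0$ there are measures $\mu,\nu$, regular on $\Omega$, such that
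\begin{enumerate}
\item $W_2(\mu,\rho)\le\kappa$, $W_2(\nu,\rho)\le\kappa$ and $0<W_2(\mu,\nu)\le\delta$;
\item every reference $\sigma$ with $d_\sigma(\mu,\nu)\le c\,\delta^\alpha$ is $(K,\kappa)$-clustered.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Section \ref{app:rigid}; here is the idea. Most of the mass lies in small bumps near the $p_i$. The rest forms a long thin wire, and $\nu$ arises from $\mu$ by moving a little mass from one end of the wire to the other. If $d_\sigma(\mu,\nu)$ is small, some orbit of $\Phi$ follows the entire wire. The middle part of the wire bends around each bump. There the terms $b_j$ detect the spread of the part of $\sigma$ that is sent to the bump. The first and last parts of the wire run side by side through the whole cube, so somewhere they nearly meet where $\psi$ is almost affine. The loop inequality then forces every spread to be small.
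\end{proof}

\begin{lemma}\label{lem:coprime}
Let $K,K'\ge2$ be coprime and $\kappa\le1/(4KK')$. No reference is both $(K,\kappa)$-clustered and $(K',\kappa)$-clustered.
\end{lemma}

\begin{proof}
See Section \ref{app:rest}.
\end{proof}

\begin{remark}
Two choices of templates are instructive.
\begin{enumerate}
\item Let all templates equal one measure $\rho\ll\lambda$. Then every measure in Theorem \ref{thm:main} has the form $g_\sharp\rho$ with $\|g-\id\|_\rho\le\varepsilon$, and so belongs to the perturbation class of \cite{mc}. The additive estimate proved there has no multiplicative counterpart, even for the best reference.
\item Let $\rho_k$ be the point mass at $kLe_1$. The map $\mu_k\mapsto kL$, $\nu_k\mapsto kL+W_2(\mu_k,\nu_k)$ embeds the data into $\RR$ with distortion tending to $1$ as $L\to\infty$. The failure is therefore due to LOT, and not to the metric of the data.
\end{enumerate}
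\end{remark}

\begin{remark}
We do not claim that $\alpha$ is optimal. For two pairs, the Wasserstein midpoint of $\mu_1$ and $\mu_2$ has $2$-Lipschitz optimal maps to both, and the estimate in \cite{gigli11} then gives distances $O(\delta^{1/2})$. The best exponent for two pairs thus lies in $[1/2,\alpha]$, and we leave its value open. The upper and lower bounds on our densities degenerate as $\delta\to0$. Some loss of uniform regularity is unavoidable by \cite{manole24}.
\end{remark}

\subsection{The number of references}

We say that a set of references \emph{$D$-serves} a pair if one of its members is $D$-accurate for that pair. Since $d_\sigma\ge W_2$, taking the smallest of several LOT distances is at least as accurate as any average of them.

\begin{theorem}\label{thm:count}
Let $N\ge2$ and $D>3$.
\begin{enumerate}
\item For any $N$ distinct measures in $\PP$, some set of at most $\lfloor N/2\rfloor$ references $D$-serves all pairs.
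\item There are $N$ distinct regular measures for which no smaller set does.
\end{enumerate}
\end{theorem}

In particular, one reference always suffices for three measures, and not for four. Embedding all the data with $\lfloor N/2\rfloor$ references takes at least $\binom N2$ transport maps, as many as computing the exact distances. The theorem counts references; it is not a lower bound for other algorithms that approximate $W_2$.

The failure is also not confined to a few pairs.

\begin{theorem}\label{thm:fraction}
Let $k\ge1$ and $D>3$.
\begin{enumerate}
\item For any $N\ge2$ distinct measures in $\PP$, some set of at most $k$ references $D$-serves all but a fraction $\frac1{k+1}$ of the pairs.
\item If $4k$ divides $N$, there are $N$ distinct regular measures for which every set of $k$ references fails to $D$-serve a fraction at least $\frac1{8k}$ of the pairs.
\end{enumerate}
\end{theorem}

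Both theorems are proved in Section \ref{app:rest}. Their first parts are elementary metric arguments, and the random choice used for Theorem \ref{thm:fraction} is the beacon method of \cite{kleinberg09}. The second parts rest on Theorem \ref{thm:main}.

\subsection{Large data sets}

If the number of measures may grow as $\delta\to0$, the best exponent can be found exactly.

\begin{theorem}\label{thm:third}
For every $\delta\in(0,1]$ there is a set of at most $15\,\delta^{-2/3}$ measures on the unit ball, each with three atoms, such that for every reference $\sigma$ two of them satisfy
\[
W_2(\mu,\nu)\le\delta\qquad\text{and}\qquad d_\sigma(\mu,\nu)\ge\tfrac1{10}\,\delta^{1/3}.
\]
\end{theorem}

\begin{proof}
Three-atom examples with exponent $1/3$ were found for a fixed reference in \cite{openai26}, and rotating atoms appear in \cite{merigot20}. We combine the two ideas in Section \ref{app:rest}.
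\end{proof}

For an isotropic log-concave reference and measures on the unit ball, one has $d_\sigma\le17n^{2/3}W_2^{1/3}$ \cite{wang26}. In this worst-case sense, the standard Gaussian is as good as any reference adapted to the data, up to a factor depending only on $n$.

\section{Example: Nearest-neighbor classification}\label{sec:example}

Fix $D>1$. Apply Theorem \ref{thm:main} with $\varepsilon=1$ to $M$ templates at mutual distance at least $10$, and take $\delta$ so small that $D\delta<\min\{1,c\,\delta^\alpha\}$. The training set consists of the measures $\nu_k$ with label $+1$ and the shifted measures ${S_a}_\sharp\mu_k$ with label $-1$, where $|a|=D\delta$. The test set consists of $\mu_1,\dots,\mu_M$, all with true label $+1$.

In Wasserstein distance, $\mu_k$ is within $\delta$ of the class $+1$ and at distance $D\delta$ from the class $-1$. The nearest-neighbor rule is therefore correct on every test point, with a factor $D$ to spare.

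Now choose any reference, with full knowledge of the training and test data. By Lemma \ref{lem:basic}, the LOT distance from $\mu_k$ to ${S_a}_\sharp\mu_k$ is still $D\delta$, and its distance to $\nu_l$ is at least $8$ for $l\ne k$. For all but at most one $k$, its distance to $\nu_k$ exceeds $c\,\delta^\alpha>D\delta$. Hence the LOT nearest-neighbor rule misclassifies at least $M-1$ of the $M$ test points.

\section{Appendix}

\subsection{Estimates for convex functions}

For a convex function $f$ that is finite on $B(y,r)$, put
\[
\Delta_rf(y)=\sum_{a=1}^n\big(f(y+re_a)+f(y-re_a)-2f(y)\big)\ge0 .
\]
We often use the following consequence of the subgradient inequality:
\begin{equation}\label{eq:slope}
0\le f\le H\text{ on }B(y,r)\quad\Longrightarrow\quad|\xi|\le H/r\text{ for all }\xi\in\partial f(y).
\end{equation}
The next lemma is an elementary form of the known fact that subdifferentials have small oscillation on average; see \cite{carlier25} for finer estimates.

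\begin{lemma}\label{lem:convex}
Let $f$ be convex and $r>0$.
\begin{enumerate}
\item If $f$ is $L$-Lipschitz on the $r$-neighborhood of a cube $Q$ of side $s$, then $\int_Q\Delta_rf\,d\lambda\le2nLr^2s^{n-1}$.
\item If $f$ is finite on $B(y,r)$ and $\xi,\xi'$ are $b$-subgradients at $y$, then $r|\xi-\xi'|\le2nb+\Delta_rf(y)$.
\item If $f$ is finite on $B(y,r)$, any two subgradients of $f$ at points of $B(y,r/(2\sqrt n))$ differ by at most $4\sqrt n\,\Delta_rf(y)/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. On a line in direction $e_a$, the $a$th second difference is $h(t)-h(t-r)$, where $h(t)=f(t+r)-f(t)$ and $|h|\le Lr$. Its integral over $[0,s]$ equals $\int_{s-r}^sh-\int_{-r}^0h\le2Lr^2$. Integrate over the other coordinates and sum over $a$.

2. Apply the inequality for $\xi$ at $y\pm re_a$ and the one for $\xi'$ at $y\mp re_a$. The $a$th second difference is then at least $r|\xi_a-\xi_a'|-2b$. Sum over $a$.

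3. Subtract a supporting affine function at $y$, so that $f\ge0=f(y)$. Then $f\le\Delta_rf(y)$ at the points $y\pm re_a$. Their convex hull contains $B(y,r/\sqrt n)$, and \eqref{eq:slope} gives the claim.
\end{proof}

The next lemma says that a sequence which starts near a point and then surrounds it detects the convexity of $\psi$ there. We have no Lipschitz bound for $\psi$ along the sequence, so we compare $\psi$ with a truncation.

\begin{lemma}\label{lem:surround}
Let $\psi$ be convex and finite near $B(o,2h)$. Let $\ell$ be a supporting affine function of $\psi$ at $o$, put $u=\psi-\ell$, and suppose
\[
L:=\frac1h\max_{B(o,2h)}u>0 .
\]
Let $f$ be the supremum of all affine minorants of $u$ whose slope has norm at most $2L$, so that $f$ is convex and $2L$-Lipschitz on $\RR^n$. Let $R\ge1$, and let $z_0,\dots,z_s$ satisfy
\[
|z_0-o|\le h,\qquad|z_j-z_0|\le Rh,\qquad B(o,2h)\subset\conv\{z_0,\dots,z_s\}.
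\]
Let $x_j\in\partial\psi(z_j)$, and define $b_j$ by \eqref{eq:bregman}. Then, for every $r>0$,
\begin{equation}\label{eq:surround}
\sum_{j=0}^{s-1}\big(2nb_j+\Delta_rf(z_{j+1})\big)\ge\frac{rL}{4R}.
\end{equation}
\end{lemma}

\begin{proof}
Subtracting $\ell$ does not change the $b_j$, so we may assume $\psi=u$. We first show that $|x_j|\le3L/2$ implies
\begin{equation}\label{eq:step}
r\min\{|x_{j+1}-x_j|,\,L/2\}\le2nb_j+\Delta_rf(z_{j+1}).
\end{equation}
Let $\xi$ be the point of the segment $[x_j,x_{j+1}]$ whose distance from $x_j$ is the minimum on the left. Both $x_j$ and $x_{j+1}$ are $b_j$-subgradients of $u$ at $z_{j+1}$, and hence so is $\xi$. The affine minorants of $u$ that correspond to $x_j$ and $\xi$ have slopes of norm at most $2L$, so they lie below $f$. As $f(z_{j+1})\le u(z_{j+1})$, both $x_j$ and $\xi$ are $b_j$-subgradients of $f$ at $z_{j+1}$. Part 2 of Lemma \ref{lem:convex} gives \eqref{eq:step}.

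Suppose that \eqref{eq:surround} fails. We have $|x_0|\le L$ by \eqref{eq:slope}. Induction on $j$, using \eqref{eq:step}, gives $|x_j-x_0|<L/(4R)$ for all $j$. Put $\ell_0(y)=u(z_0)+\ip{x_0}{y-z_0}$. Then
\[
u(z_j)-\ell_0(z_j)\le\ip{x_j-x_0}{z_j-z_0}\le Lh/4,
\]
so $u-\ell_0\le Lh/4$ on $B(o,2h)$ by convexity. Since $u\ge0$, we get $\ell_0\ge-Lh/4$ on this ball. Since $\ell_0$ is affine and $\ell_0(o)\le u(o)=0$, reflection in $o$ gives $\ell_0\le Lh/4$ on the ball. Therefore $u\le Lh/2$ there, which contradicts the definition of $L$.
\end{proof}

\subsection{Set-up for the lower bound}

A \emph{wire of mesh $\eta$} is an oriented self-avoiding path made of edges of the lattice $\eta\ZZ^n$. Two edges of a wire that are not consecutive are at distance at least $\eta$.

\begin{lemma}\label{lem:wire}
There is an integer $R=R(n)\ge1$ with the following property. Let $P\ge1$ and let $p_1,\dots,p_K\in[-P,P]^n$ be distinct. For all sufficiently small $\eta$ there is a wire $\gamma\subset B(0,RP)$ of mesh $\eta$, made of three consecutive parts $\gamma_{\rm in},\gamma_{\rm mid},\gamma_{\rm out}$, such that
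\begin{enumerate}
\item every point of $[-P,P]^n$ is within $R\eta$ of both $\gamma_{\rm in}$ and $\gamma_{\rm out}$;
\item $\gamma_{\rm mid}$ contains disjoint subpaths $\Gamma_1,\dots,\Gamma_K$, each with at most $R$ edges, whose first vertices $o_i$ satisfy
\[
|o_i-p_i|\le R\eta,\qquad B(o_i,3\sqrt n\,\eta)\subset\conv\Gamma_i .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A detour.} In the plane, follow the first axis from $-\infty$ to the origin, pass through
\[
(0,1),\ (-1,1),\ (-1,2),\ (1,2),\ (1,-2),\ (2,-2),\ (2,0),
\]
and continue along the axis. This path is self-avoiding, and the origin is interior to the triangle with vertices $(-1,1),(1,2),(1,-2)$. If $n\ge3$, add further along the axis disjoint rectangular excursions in the directions $\pm e_3,\dots,\pm e_n$. After an integer dilation we obtain a bounded modification of a lattice line, such that the part between the origin and the end of the modification has $B(0,3\sqrt n)$ in its convex hull. Choose an integer $\Lambda$ such that the modification lies in $B(0,\Lambda/3)$.

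\emph{Three serpentines.} Let $H=\lceil2P/(\Lambda\eta)\rceil$ and $T=(6H)^{n-1}$. In $\ZZ^2$ take the columns $\{t\}\times[-H,H]$ for $0\le t<T$. In each group of six columns, join the upper ends of the pairs
\[
(6s+2,6s+3),\qquad(6s+1,6s+4),\qquad(6s,6s+5)
\]
by nested rectangular arches at heights $H,H+1,H+2$. Between consecutive groups, join the lower ends of the pairs
\[
(6s+5,6s+6),\qquad(6s+4,6s+7),\qquad(6s+3,6s+8)
\]
at heights $-H,-H-1,-H-2$. This gives three disjoint paths, which use the columns with residues $\{2,3\}$, $\{1,4\}$ and $\{0,5\}$ modulo $6$. Join the free lower ends of columns $T-3$ and $T-2$, and those of columns $1$ and $0$. The result is one self-avoiding path that runs through the three in this order. They will be $\gamma_{\rm in}$, $\gamma_{\rm mid}$ and $\gamma_{\rm out}$.

\emph{Folding into $\RR^n$.} List the points of $\{-3H+1,\dots,3H\}^{n-1}$ as $v_0,\dots,v_{T-1}$, so that consecutive points are lattice neighbors. The map $(t,h)\mapsto\Lambda\eta\,(v_t,h)$ is injective and sends neighbors to neighbors of $\Lambda\eta\ZZ^n$. It turns our path into a wire of mesh $\Lambda\eta$, which we subdivide to mesh $\eta$. Each of the three parts owns a column in every group of six. Hence each passes within $(\sqrt n+5)\Lambda\eta$ of every point of $[-P,P]^n$.

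Finally, let $o_i$ be a vertex of $\gamma_{\rm mid}$ nearest to $p_i$. Insert there a copy of the detour, scaled by $\eta$ and oriented along the column. Distinct columns are at least $\Lambda\eta$ apart. So for small $\eta$ the detours meet neither each other nor the rest of the wire. All assertions hold with a suitable $R(n)$.
\end{proof}

A sequence that stays near a wire and takes short steps cannot skip any part of it.

\begin{lemma}\label{lem:follow}
Let $z_0,\dots,z_t$ lie within $\eta/10$ of a wire $\gamma$ of mesh $\eta$, with $|z_{j+1}-z_j|\le\eta/10$. Suppose that $z_0$ and $z_t$ are within $\eta/10$ of the first and the last vertex. To every subpath $\Gamma$ with at least one edge one can assign a nonempty interval of indices $I(\Gamma)\subset\{1,\dots,t-1\}$ such that
\begin{enumerate}
\item the points $z_j$, $j\in I(\Gamma)$, lie within $\eta/10$ of $\Gamma$, and the first of them is within $\eta$ of the first vertex of $\Gamma$;
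\item every point of $\Gamma$ is within $\eta$ of one of these points;
\item if $\Gamma$ ends no later than $\Gamma'$ begins, then $\max I(\Gamma)<\min I(\Gamma')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parametrize $\gamma$ on $[0,E]$ at speed $\eta$. Choose $\tau_j$ with $|z_j-\gamma(\tau_j)|\le\eta/10$, $\tau_0=0$ and $\tau_t=E$. The points $\gamma(\tau_j)$ and $\gamma(\tau_{j+1})$ are within $3\eta/10$, so they lie on the same edge or on consecutive edges. Thus $|\tau_{j+1}-\tau_j|\le3\sqrt2/10<1/2$.

Let $\Gamma=\gamma([v,v'])$. Let $j^+$ be the first index with $\tau_j\ge v'$, and let $j^-$ be the last index before $j^+$ with $\tau_j\le v$. Put $I(\Gamma)=\{j:j^-<j<j^+\}$. The corresponding $\tau_j$ lie in $(v,v')$, begin below $v+1/2$, and come within $1/2$ of every point of $[v,v']$. This proves 1 and 2. An index $j\in I(\Gamma')$ has $\tau_j>v'$, so $j\ge j^+$. This proves 3.
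\end{proof}

\subsection{Proofs of Section \ref{sec:lot}}\label{app:lot}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The pair $(T_\sigma^\mu,T_\sigma^\nu)$ couples $\mu$ and $\nu$, which gives the lower bound in 1. The upper bound is the triangle inequality through $\id$. For 2, the map $T_\sigma^\mu+a$ is the gradient of a convex function and has the required pushforward.

For 3, let $\psi$ and $\tilde\psi$ be the Legendre transforms of the potentials of $T_\sigma^\mu$ and $T_\sigma^\nu$. Then $x\in\partial\psi(T_\sigma^\mu(x))\cap\partial\tilde\psi(T_\sigma^\nu(x))$ for $\sigma$-a.e.\ $x$. By Theorem \ref{thm:brenier}, the law of $(\id,T_\sigma^\mu,T_\sigma^\nu)$ under $\sigma$ equals the law of $(T_\mu^\sigma,\id,\Phi)$ under $\mu$. All claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:orbit}]
Put $\zeta_s=m\sum_{j=0}^s(\Phi^j)_\sharp(\pi_0|_{\{t>j\}})$. Then $\zeta_0=m\pi_0\le\mu$. If $\zeta_s\le\mu$, then
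\[
\zeta_{s+1}=m\pi_0+(\Phi_\sharp\zeta_s)|_{A^c}\le m\pi_0+\nu|_{A^c}\le m\pi_0+\omega=\mu .
\]
The inequality follows by monotone convergence. Taking $g=1$ shows that $t$ is finite $\pi_0$-a.e.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loop}]
Since $x_{j_2}\in\partial\psi(z_{j_2})$,
\[
\psi(z_{j_2})-\psi(z_{j_1})\le\ip{x_{j_2}}{z_{j_2}-z_{j_1}}.
\]
Since $x_j\in\partial\tilde\psi(z_{j+1})$ for every $j$,
\[
\sum_{j=j_1}^{j_2-1}\ip{x_j}{z_{j+1}-z_j}\ge\tilde\psi(z_{j_2})-\tilde\psi(z_{j_1})\ge\ip{x_{j_1-1}}{z_{j_2}-z_{j_1}} .
\]
Subtract the second inequality from the first.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}

We use two constants $\theta,\beta\in(0,1)$, which are fixed at the end of the proof. The letter $C$ denotes constants that depend only on $n$, $P$ and $p_1,\dots,p_K$. They do not depend on $\theta$, $\beta$, $\delta$ or $\sigma$. Put
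\[
\eta=\delta^{1/(n+2)},\qquad q=\lfloor\theta/\eta\rfloor,\qquad m=\beta\,\eta^{2n+1},\qquad c=\sqrt\beta/20 .
\]
For small $\delta$ we have $q\ge\theta/(2\eta)$. Note that $c\,\delta^\alpha=\sqrt m\,\eta/20$.

\medskip\noindent\emph{Step 1: the two measures.}
Take the wire $\gamma$ of Lemma \ref{lem:wire} and let $\Omega=B(0,RP+1)$. Being self-avoiding, $\gamma$ has $E\le C\eta^{-n}$ edges. Call an edge \emph{light} if it has a vertex on some $\Gamma_i$. There are at most $K(R+2)$ light edges. Divide each light edge into $q$ equal parts and every other edge into $Eq$ equal parts. Let $w_0,\dots,w_J$ be the resulting points, vertices included, in their order along $\gamma$. Then $J\le E^2q$ and
\begin{equation}\label{eq:cost}
\sum_{l=0}^{J-1}|w_{l+1}-w_l|^2\le K(R+2)\frac{\eta^2}q+E\,\frac{\eta^2}{Eq}\le\frac{C\eta^2}q .
\end{equation}

Fix a smooth probability density supported in the unit ball. Let $\chi_w$ be the measure obtained by rescaling it to $B(w,\eta/10)$. Put $y_i=o_i+\frac\eta2(1,\dots,1)$; this point is at distance at least $\eta/2$ from every lattice edge. Let $\lambda_\Omega$ be the uniform probability measure on $\Omega$, and let $m'=(J+\frac1{10})m\le C\beta$. Define
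\begin{gather*}
\omega=\frac{1-m'}K\sum_{i=1}^K\chi_{y_i}+\frac m{10}\lambda_\Omega+m\sum_{l=1}^{J-1}\chi_{w_l},\\
\mu=\omega+m\chi_{w_0},\qquad\nu=\omega+m\chi_{w_J}.
\end{gather*}
For small $\beta$ and $\delta$ these are distinct probability measures, regular on $\Omega$. Translating each $\chi_{w_l}$ to $\chi_{w_{l+1}}$ transports $\mu$ to $\nu$, so \eqref{eq:cost} gives
\begin{equation}\label{eq:close}
W_2(\mu,\nu)^2\le\frac{Cm\eta^2}q\le\frac{C\beta}\theta\,\delta^2 .
\end{equation}
Moving each $\chi_{y_i}$ to $p_i$, and distributing the remaining mass $m'$ equally among the $p_i$, gives
\begin{equation}\label{eq:template}
W_2(\mu,\rho),\ W_2(\nu,\rho)\le C(\eta+\sqrt\beta).
\end{equation}

\medskip\noindent\emph{Step 2: the clusters.}
Let $\sigma$ be a reference with $d_\sigma(\mu,\nu)\le c\,\delta^\alpha$. Take $\Phi,\psi,\tilde\psi$ from Lemma \ref{lem:basic}, so that
\begin{equation}\label{eq:budget}
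\|\Phi-\id\|_\mu^2\le m\eta^2/400 .
\end{equation}
The convex function $\psi$ is finite $\mu$-a.e., hence on the interior of $\Omega$. Put $h=\sqrt n\,\eta$. Choose a supporting affine function $\ell_i$ of $\psi$ at $o_i$, with slope $\xi_i$, and set
\[
L_i=\frac1h\max_{B(o_i,2h)}(\psi-\ell_i),\qquad G=\max_{i,j}|\xi_i-\xi_j| .
\]
The sets
\[
V_i=\{x:\ T_\sigma^\mu(x)\in B(y_i,\eta/10),\ x\in\partial\psi(T_\sigma^\mu(x))\}
\]
are disjoint, and $\sigma(V_i)\ge(1-m')/K$. Since $B(y_i,\eta/10)\subset B(o_i,h)$, \eqref{eq:slope} gives $V_i\subset B(\xi_i,L_i)$. Our goal is the estimate
\begin{equation}\label{eq:goal}
L_i\le C\theta G,\qquad i=1,\dots,K .
\end{equation}

\medskip\noindent\emph{Step 3: a good orbit.}
If $L_i>0$, let $f_i$ be the truncation of $\psi-\ell_i$ defined in Lemma \ref{lem:surround}. Let $U_i$ be the $\eta/10$-neighborhood of $\Gamma_i$. Only bumps centered on the at most $R+2$ edges that touch $\Gamma_i$ can meet $U_i$. Hence the density of $\mu$ on $U_i$ is at most $Cmq\eta^{-n}$. As $U_i$ lies in a cube of side $(2R+1)\eta$, part 1 of Lemma \ref{lem:convex} gives
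\begin{equation}\label{eq:average}
\frac1m\int_{U_i}\Delta_rf_i\,d\mu\le\frac{CqL_ir^2}\eta\qquad\text{for all }r>0 .
\end{equation}
Let $Z$ be the $\eta/10$-neighborhood of $\gamma\cup\{y_1,\dots,y_K\}$, so that $\mu(Z^c)\le m/10$. Define
\[
g(y)=\frac{100}{\eta^2}|\Phi(y)-y|^2+\mathbf 1_{Z^c}(y)+\sum_{i:\,L_i>0}\frac{8R}{rL_i}\,\mathbf 1_{U_i}(y)\,\Delta_rf_i(y).
\]
By \eqref{eq:budget} and \eqref{eq:average},
\[
\frac1m\int g\,d\mu\le\frac14+\frac1{10}+\frac{C_0\,qr}\eta,
\]
where $C_0$ has the same dependence as $C$. Fix $r=\eta/(2C_0q)$. The right side is then less than $1$.

Apply Lemma \ref{lem:orbit} with $A=B(w_J,\eta/10)$, both to $g$ and to the indicator of a null set outside which \eqref{eq:shared} holds. We obtain an orbit $z_0,\dots,z_t$ from $B(w_0,\eta/10)$ to $A$ with
\[
\sum_{j<t}g(z_j)<1,\qquad x_j:=T_\mu^\sigma(z_j)\in\partial\psi(z_j)\cap\partial\tilde\psi(z_{j+1})\quad(j<t).
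\]
In particular, whenever $L_i>0$,
\begin{equation}\label{eq:small}
\sum_{j<t,\ z_j\in U_i}\Delta_rf_i(z_j)<\frac{rL_i}{8R}.
\end{equation}
Moreover the orbit stays in $Z$, and its steps are shorter than $\eta/10$. The balls $B(y_i,\eta/10)$ are at distance at least $3\eta/10$ from the $\eta/10$-neighborhood of $\gamma$. So the orbit never leaves that neighborhood, and Lemma \ref{lem:follow} applies. Define $b_j$ by \eqref{eq:bregman}.

\medskip\noindent\emph{Step 4: closing the loop.}
We have $\psi(o_i)-\ell_1(o_i)\le\ip{\xi_i-\xi_1}{o_i-o_1}\le CG$. By convexity,
\[
0\le\psi-\ell_1\le CG\qquad\text{on }\conv\{o_1,\dots,o_K\}.
\]
The $p_i$ affinely span $\RR^n$, and $o_i\to p_i$ as $\eta\to0$. So for small $\eta$ this convex hull contains a fixed neighborhood of a fixed cube $Q\subset[-P,P]^n$. By \eqref{eq:slope}, $\psi-\ell_1$ is $CG$-Lipschitz on a smaller fixed neighborhood of $Q$.

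Let $r'=2\sqrt n(R+2)\eta$. By part 1 of Lemma \ref{lem:convex} there is $y\in Q$ with $\Delta_{r'}\psi(y)\le CG\eta^2$. By part 3, subgradients of $\psi$ at points of $B(y,(R+2)\eta)$ differ by at most $CG\eta$.

Lemmas \ref{lem:wire} and \ref{lem:follow} provide $j_1\in I(\gamma_{\rm in})$ and $j_2\in I(\gamma_{\rm out})$ such that $z_{j_1}$ and $z_{j_2}$ lie in $B(y,(R+1)\eta)$. Then $z_{j_1-1}\in B(y,(R+2)\eta)$, and Lemma \ref{lem:loop} yields
\begin{equation}\label{eq:drop}
\sum_{j=j_1}^{j_2-1}b_j\le|x_{j_2}-x_{j_1-1}|\,|z_{j_2}-z_{j_1}|\le CG\eta^2 .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Suppose $L_i>0$. The interval $I(\Gamma_i)$ lies strictly between $j_1$ and $j_2$. The points $z_j$, $j\in I(\Gamma_i)$, lie in $U_i$, whose diameter is at most $(R+\frac15)\eta\le Rh$. The first of them is within $\eta\le h$ of $o_i$. They come within $\eta$ of every point of $\Gamma_i$, and $\conv\Gamma_i\supset B(o_i,3h)$. Comparing support functions shows that their convex hull contains $B(o_i,2h)$. Lemma \ref{lem:surround}, together with \eqref{eq:small} and \eqref{eq:drop}, now gives
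\[
\frac{rL_i}{4R}\le CG\eta^2+\frac{rL_i}{8R}.
\]
Hence $L_i\le CG\eta^2/r\le CG\eta q\le C\theta G$, which is \eqref{eq:goal}.

If $G=0$, then $V_1\subset\{\xi_1\}$, which is impossible because $\sigma$ has no atoms. So $G>0$. Fix $\theta$ so that \eqref{eq:goal} gives $L_i\le\kappa G$. Then fix $\beta$ so small that $m'\le\kappa$, that \eqref{eq:close} gives $W_2(\mu,\nu)\le\delta$, and that the bound in \eqref{eq:template} is at most $\kappa$ for small $\eta$. These choices, and the required smallness of $\delta$, do not depend on $\sigma$. This proves both assertions. \qed

\subsection{Remaining proofs of Section \ref{sec:results}}\label{app:rest}

\begin{proof}[Proof of Lemma \ref{lem:coprime}]
Suppose that $\sigma$ has both properties, with data $(\xi_i,V_i,G)$ and $(\xi_j',V_j',G')$. By symmetry we may assume $G'\le G$. Form a graph on these $K+K'$ sets by joining two of them if they intersect. Every set has diameter at most $2\kappa G$. So if $V_i$ and $V_l$ lie in the same component, then
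\[
|\xi_i-\xi_l|\le2\kappa G(K+K'+1)<G .
\]
Therefore the $V_i$ do not all lie in one component. Let the component of $V_1$ contain $a$ of the sets $V_i$ and $a'$ of the sets $V_j'$. Then $0<a<K$.

The $V_i$ inside this component and the $V_j'$ outside it are pairwise disjoint. The same holds with inside and outside exchanged. Adding masses gives
\[
(1-\kappa)\Big(1+\Big|\frac aK-\frac{a'}{K'}\Big|\Big)\le1 .
\]
Hence $|a/K-a'/K'|\le2\kappa<1/(KK')$, and so $aK'=a'K$. This is impossible for coprime $K,K'$ and $0<a<K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Empirical measures of $\rho_k$ converge to $\rho_k$ in $W_2$ almost surely. We can therefore choose distinct primes $K_1,\dots,K_M>n$ and uniform measures on $K_k$ points that lie within $\varepsilon/2$ of $\rho_k$. By a small perturbation we may assume that the points of each measure are distinct and affinely span $\RR^n$. Apply Theorem \ref{thm:rigid} to each of these measures, with a common $P$ and
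\[
\kappa=\min\{\varepsilon/2,\ 1/(4\max_kK_k^2)\}.
\]
Let $c$ be the smallest of the resulting constants. A reference with $d_\sigma(\mu_k,\nu_k)\le c\,\delta^\alpha$ is $(K_k,\kappa)$-clustered. By Lemma \ref{lem:coprime}, this holds for at most one $k$. The last assertion follows because $D\delta\le c\,\delta^\alpha$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:count} and \ref{thm:fraction}]
We begin with the upper bounds. Given distinct $\mu_1,\dots,\mu_N$, choose references $\sigma_s$ with $W_2(\sigma_s,\mu_s)\le\tau$. If $i\ne j$ and $W_2(\mu_s,\mu_i)\le W_2(\mu_i,\mu_j)$, then Lemma \ref{lem:basic} gives
\[
d_{\sigma_s}(\mu_i,\mu_j)\le3W_2(\mu_i,\mu_j)+2\tau .
\]
For small $\tau$, the reference $\sigma_s$ is thus $D$-accurate for every such pair.

Color a minimum spanning tree of the data properly with two colors, and keep the $\sigma_s$ from the smaller color class. In a minimum spanning tree, every vertex is adjacent to one of its nearest neighbors. So each $\mu_i$, or one of its nearest neighbors, is in the chosen class. This proves part 1 of Theorem \ref{thm:count}.

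Next choose $k$ indices independently and uniformly. For each $i$, order the other measures by distance from $\mu_i$. If $\mu_j$ is the $l$th of them, the pair $(\mu_i,\mu_j)$ is unserved with probability at most $(1-\frac{l+1}N)^k$. The expected fraction of unserved pairs is therefore at most
\[
\frac1{N-1}\sum_{a=0}^{N-2}\Big(\frac a{N-1}\Big)^k\le\frac1{k+1}.
\]
This proves part 1 of Theorem \ref{thm:fraction}.

For part 2 of Theorem \ref{thm:count}, apply Theorem \ref{thm:main} with $M=\lfloor N/2\rfloor$, and add one more regular measure if $N$ is odd.

For part 2 of Theorem \ref{thm:fraction}, apply Theorem \ref{thm:main} with $M=2k$. Choose $\delta,\tau>0$ with $c\,\delta^\alpha-2\tau>D(\delta+2\tau)$. Replace each of the $4k$ measures by $N/(4k)$ shifts of length at most $\tau$, so that all $N$ resulting measures are distinct. By Lemma \ref{lem:basic}, the shifts change $W_2$ and every $d_\sigma$ by at most $2\tau$. Given $k$ references, at least $k$ of the original pairs have LOT distance greater than $c\,\delta^\alpha$ for all of them. These produce at least $k(N/4k)^2\ge\frac1{8k}\binom N2$ unserved pairs.
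\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:third}]
Let $J=\lceil4\delta^{-2/3}\rceil\le5\delta^{-2/3}$, $w=1/(10J)$ and $a=\tan(\pi/J)\le4/J\le1$. Let $u_j,v_j$ be the vectors $e_1,e_2$ rotated in their plane by the angle $j\pi/J$. Consider the $3J$ measures
\[
\mu_{j,s}=\frac{1-w}2\,(\delta_{u_j}+\delta_{-u_j})+w\,\delta_{sv_j},\qquad0\le j<J,\quad s\in\{0,a,-a\},
\]
where $\delta_y$ is the point mass at $y$. We have $W_2(\mu_{j,0},\mu_{j,\pm a})\le a\sqrt w\le\delta$ and $w/2\ge\delta^{2/3}/100$. It therefore suffices to rule out a reference $\sigma$ with $d_\sigma(\mu_{j,0},\mu_{j,\pm a})^2<w/2$ for all $j$ and both signs.

Suppose that such a $\sigma$ exists. Choose half-spaces $H_j=\{x:\ip x{u_j}>t_j\}$ of mass $1/2$ for $0\le j\le J$. Since $u_J=-u_0$, we may take $t_J=-t_0$, so that $\sigma(H_0\triangle H_J)=1$.

Fix $j<J$. For each $s$, give $x$ the label $+$, $-$ or $0$ according to whether its image in $\mu_{j,s}$ is $u_j$, $-u_j$ or $sv_j$. A change of label between $s=0$ and $s=\pm a$ moves the image by at least $1$. So the points whose label depends on $s$ have mass less than $w$. Let $A_+,A_-,A_0$ be the sets of points with a constant label. We discard a null set, so that the three optimal maps are monotone on their union. Then
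\[
\sigma(A_0)>0,\qquad\sigma(A_\pm)\ge\tfrac12-\tfrac32w .
\]
Pick $x_0\in A_0$. Monotonicity gives $\ip{x-x_0}{\pm u_j-sv_j}\ge0$ for $x\in A_\pm$ and all three values of $s$. The vector $u_{j+1}$ is a positive multiple of $u_j+av_j$. So for $l\in\{j,j+1\}$, the half-space $H_l'=\{x:\ip{x-x_0}{u_l}>0\}$ contains $A_+$ and misses $A_-$, up to null sets. Thus $\sigma(H_l'\triangle A_+)\le3w$. Since $H_l$ and $H_l'$ are nested, also $\sigma(H_l\triangle H_l')\le\frac32w$.

It follows that $\sigma(H_j\triangle H_{j+1})\le9w$. Summing over $j$ gives $1\le9wJ=9/10$, a contradiction.
\end{proof}

\end{document}
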